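\documentclass{amsart}
\usepackage{amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}

\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[The central limit theorem implied by the axioms]{On the central limit theorem implied by the axioms of poverty and inequality measurement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Central limit theorems for poverty and inequality measures are usually derived from their formulas, one family at a time. We derive them from the axioms. Every poverty index satisfying monotonicity and focus is asymptotically linear at almost every income distribution with an atom at its lowest income. The same holds, under a finite variance, for every welfare function satisfying the Pareto and transfer principles. No continuity is assumed, and these conditions on the distribution are necessary. We also treat continuous distributions, with a sharp threshold on the tails, and all Lorenz-consistent inequality measures of bounded incomes. To first order, each of these inequality measures is Theil-like. It follows that the ratio of the variations of poverty and inequality is asymptotically normal, efficient and consistently bootstrapped, for almost all marginals and every copula. For welfare functions of $d$ incomes per household, the axioms imply the central limit theorem if and only if $d\le 3$. The underlying general theorem also characterizes Donsker classes: a class is Donsker if and only if every functional that is Lipschitz for its norm is asymptotically normal almost everywhere.
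\end{abstract}

\maketitle

\section{INTRODUCTION}\label{sec1}

\noindent A fall in poverty is judged differently according to whether inequality rose or fell at the same time. Both changes are estimated from surveys, so comparing them requires their joint sampling law. Since there is no agreement on the right measure of either, one would like to have this law for all acceptable measures.

To fix ideas, let $(X^1_j,X^2_j)$, $j=1,\dots,n$, be the incomes of a random sample of households at two periods, with marginal laws $G_1$ and $G_2$. For a poverty index $J$ and an inequality index $I$, put
$$
\Delta J=J(G_2)-J(G_1),\qquad \Delta I=I(G_2)-I(G_1),\qquad R=\Delta J/\Delta I ,
$$
and let $\Delta J_n$, $\Delta I_n$, $R_n$ be the empirical versions. Mergane and Lo \cite{ML} obtained the asymptotic laws of these statistics for two classes of indices. For poverty, with a poverty line $Z$, they used the General Poverty Index (GPI)
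\begin{equation}\label{gpi}
J(F)=\int_0^Z L(y,F)\,d\Big(\frac{Z-y}{Z}\Big)\,dF(y),
\end{equation}
under regularity conditions on the weight $L$. For inequality they used the Theil-like measures
\begin{equation}\label{tlim}
I(F)=\tau\Big(\frac{1}{h_1(\mu_F)}\int h\,dF-h_2(\mu_F)\Big),
\end{equation}
where $\mu_F$ is the mean of $F$. Their aim was to treat classes rather than particular indices.

Other classes have been handled in the same spirit. See Barrett and Donald \cite{BD} for generalized Gini indices, Kr\"atschmer, Schied and Z\"ahle \cite{KSZ} for coherent risk measures, and the survey \cite{CF}. These works start from a formula or a representation and differentiate it. The recent framework of Dufour and He \cite{DH} allows any index, but takes its asymptotic linearity as a hypothesis to be checked family by family. The calculus of \cite{CMMMS} likewise obtains normality from a differentiability assumption.

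Economists, however, define an acceptable index by axioms: poverty does not rise when a poor household gains income, and inequality does not rise after a transfer from rich to poor. These axioms say nothing about derivatives, or even continuity. We ask whether they are enough for the central limit theorem.

They cannot be enough at every distribution, since the maximum of two acceptable indices is acceptable and has a kink. We prove that they are enough at \emph{almost every} distribution, under tail conditions that we show to be sharp. Moreover the two classes of \cite{ML} are complete to first order. At almost every such distribution, an arbitrary poverty index is asymptotically equivalent, up to a constant, to one of the form (\ref{gpi}), and an arbitrary inequality index to one of the form (\ref{tlim}).

The analytic idea is that monotone and Lipschitz functions are differentiable almost everywhere. In separable Banach spaces this is due to Mankiewicz \cite{Man}, Aronszajn \cite{Ar} and others for Lipschitz functions, and to Borwein, Burke and Lewis \cite{BBL} for cone-monotone functions. Pointwise Lipschitz functions are treated by Bongiorno \cite{Bon} and by Mal\'y and Zaj\'{\i}\v{c}ek \cite{MZ}. We borrow their null sets and adapt their arguments. An adaptation is needed because the empirical measure is usually singular with respect to the population law, and so lies outside the separable space in which that law is varied. In statistics, the closest results we know are the almost everywhere convolution theorem \cite[Section 8.6]{vdV} and the category theorem of Putter and van Zwet \cite{PvZ} on resampling. Both start from statistics that are assumed to have limit laws, whereas here the existence of the limit law is the conclusion.

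Section \ref{sec2} defines ``almost every distribution'' and states a representation theorem for arbitrary functionals. Section \ref{sec3} gives the results on poverty and inequality, with commentaries. The proofs are in Section \ref{sec4}, except for the counterexamples, which are gathered in Section \ref{sec5}.

\section{Functional empirical process and representation of arbitrary functionals}\label{sec2}

\subsection{A reminder on empirical processes}

Let $G_0$ be a law on a Borel set $S\subset\RR^d$. We write $\nu f=\int f\,d\nu$, and $gG$ for the measure with density $g$ with respect to $G$. The space $L^2_0(G)$ consists of the centered functions of $L^2(G)$. For an independent sample of size $n$ from $G$, the empirical measure is $\Pn$, and the functional empirical process is
$$\GG_n=\GG_n^G=\sqrt n(\Pn-G).$$

Let $\cF$ be a countable class of Borel functions with a finite envelope $\bar f\ge1$, and let $\cP$ be the set of laws $F$ on $S$ with $F\bar f<\infty$. We call $\cF$ \emph{admissible} if $G_0\bar f^2<\infty$ and $\cF$ separates the elements of $\cP$. We then view $\cP$ as a subset of $\ell^\infty(\cF)$, with the norm
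$$
\|\nu\|=\|\nu\|_{\cF}=\sup_{f\in\cF}|\nu f| .
$$
The class is \emph{$G$-Donsker} if $\GG_n^G$ converges in law in $\ell^\infty(\cF)$ to a tight Gaussian process $\GG$. Finite unions of VC-subgraph classes with a square integrable envelope are Donsker. Our reference for these notions is \cite{VW}. Statistics are tacitly assumed measurable.

A functional $T:\cP\to\RR$ is \emph{asymptotically normal} at $G$ if $\sqrt n(T(\Pn)-T(G))$ converges in law to $\mathcal N(0,\sigma^2)$ for some $\sigma\ge0$.

\subsection{Almost every distribution}

Let $[G_0]$ be the set of laws $G$ whose density with respect to $G_0$ is bounded away from zero and infinity. These laws have the support and the order of tails of $G_0$, and are otherwise unrestricted.

\begin{definition}
A \emph{random law} in $[G_0]$ is a law of the form
$$
G_\xi(dx)\ \propto\ \exp\Big(\sum_{k\ge1}\xi_kb_k(x)\Big)\,G_0(dx).
$$
Here the $b_k$ are bounded Borel functions which, together with the constants, span a dense subspace of $L^2(G_0)$. The $\xi_k$ are independent real variables with Lebesgue densities, and the series converges uniformly with probability one. A property holds at \emph{almost every} $G\in[G_0]$ if it holds with probability one for \emph{every} random law.
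\end{definition}

This is the analogue of the cube null and Gaussian null sets of Banach space theory. The $\xi_k$ may be Gaussian, as in a logistic Gaussian process prior, and they may be as concentrated as we please. A property that holds almost everywhere therefore holds after an arbitrarily small random perturbation of any $G\in[G_0]$. Countable unions of exceptional sets are exceptional.

\subsection{The representation}

For $G\in[G_0]$, let $\DD_G$ be the closure of $\{gG:g\in L^2_0(G)\}$ in $\ell^\infty(\cF)$.

\begin{definition}
The functional $T$ is \emph{calm} at $G$ if, for some integer $m\ge1$,
\begin{equation}\label{calm}
|T(F)-T(G)|\le m\|F-G\|\quad\text{whenever } F\in\cP,\ \|F-G\|<1/m .
\end{equation}
It is \emph{differentiable} at $G$ if there is a continuous linear form $\dot T$ on $\DD_G$ such that
$$
\frac{T(F_j)-T(G)}{t_j}\to\dot T(h)\quad\text{whenever } F_j\in\cP,\ t_j\downarrow0,\ \frac{F_j-G}{t_j}\to h\in\DD_G .
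$$
\end{definition}

The second notion is Hadamard differentiability tangentially to $\DD_G$. Since $\|gG\|^2\le G\bar f^2\cdot Gg^2$, there is then a unique $\psi\in L^2_0(G)$ with $\dot T(gG)=G(\psi g)$ for all $g\in L^2_0(G)$. It is the \emph{influence function} of $T$ at $G$.

\begin{theorem}\label{th1}
Let $\cF$ be admissible.
\begin{itemize}
\item[(a)] Let $T:\cP\to\RR$ be arbitrary. For almost every $G\in[G_0]$, if $T$ is calm at $G$, then it is differentiable at $G$.
\item[(b)] Let $\Phi$ be a class of functions with $|F\phi-F'\phi|\le\|F-F'\|$ for all $\phi\in\Phi$ and $F,F'\in\cP$. Suppose that
\begin{equation}\label{unit}
\inf_{\phi\in\Phi}G_0(g\phi)>0\quad\text{for some } g\in L^2_0(G_0).
\end{equation}
Suppose that $T(F)\ge T(F')$ whenever $F\phi\ge F'\phi$ for all $\phi\in\Phi$. Then $T$ is differentiable at almost every $G\in[G_0]$.
\item[(c)] If $\cF$ is $G_0$-Donsker, it is $G$-Donsker for all $G\in[G_0]$. At each such $G$ where $T$ is differentiable,
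\begin{equation}
\sqrt n\,\big(T(\Pn)-T(G)\big)=\GG_n\psi+o_{\mathbb P}(1).\tag{R}
\end{equation}
\item[(d)] The class $\cF$ is $G_0$-Donsker if and only if every Lipschitz functional on $(\cP,\|\cdot\|)$ is asymptotically normal at almost every $G\in[G_0]$.
\end{itemize}
\end{theorem}

The representation in (c) is the usual delta method. We say that $T$ is \emph{smooth} at $G$ if it is differentiable at $G$ for some admissible $G$-Donsker class. Smoothness thus implies (R).

\section{Results and commentaries}\label{sec3}

\subsection{Notations}

Incomes are nonnegative. For a law $F$ we write $F(x)$ for its distribution function and $Q_F$ for its quantile function. Its Lorenz curve is $L_F(p)=\mu_F^{-1}\int_0^pQ_F$. We consider three kinds of real functionals.

\begin{itemize}
\item[(P)] A \emph{poverty index} satisfies $J(F)\le J(G)$ whenever $F(x)\le G(x)$ for all $x\le Z$.
\item[(W)] A \emph{welfare function} satisfies $W(F)\ge W(G)$ whenever $\int(x\wedge z)\,dF\ge\int(x\wedge z)\,dG$ for all $z$. Equivalently, this is required whenever $\int_0^pQ_F\ge\int_0^pQ_G$ for all $p$.
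\item[(L)] A \emph{Lorenz-consistent index} satisfies $I(F)\le I(G)$ whenever $L_F\ge L_G$.
\end{itemize}

Condition (P) expresses the monotonicity and focus axioms. Condition (W) expresses the Pareto and Pigou--Dalton principles \cite{Sh}. Condition (L) expresses the Pigou--Dalton principle and scale invariance. Nothing else is assumed. The functionals need only be defined for laws on the income range under consideration, and in (W) and (L) only for laws with a finite mean.

A \emph{normative inequality index} is $I(F)=\varphi(\mu_F,W(F))$, where $W$ is a welfare function and $\varphi$ is of class $C^1$ and nonincreasing in its second argument. The usual choices are $1-W/\mu$ and $\mu-W$. They include the indices of Gini, Atkinson, Champernowne and Kolm.

For continuous distributions, we also let the lowest income vary. Let $F^t$ be the law of $X+t$ when $X$ has law $F$. For a law $G_0$ on $[0,\infty)$ we use the following condition.

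\medskip
\noindent (H) There are $\gamma\in[1,2)$ and $c,\eta>0$ such that
$$
G_0(dx)\ge c\,x^{\gamma-1}dx\ \text{ on }(0,\eta),\qquad \int (x\wedge1)^{2-2\gamma}\,dG_0(x)<\infty .
$$
For $\gamma=1$ the integral condition is void, and atoms are allowed.

\subsection{Main theorems}

The first theorem determines exactly when the axioms imply the central limit theorem almost everywhere in $[G_0]$.

\begin{theorem}\label{th2}
Let $G_0$ be any nondegenerate income distribution, and let $a$ be the lowest point of its support.
\begin{itemize}
\item[(i)] Suppose that $a<Z$ and $G_0(Z)<1$. If $G_0(\{a\})>0$, every poverty index is smooth at almost every $G\in[G_0]$. If $G_0(\{a\})=0$, some bounded and weakly continuous poverty index is asymptotically normal at no $G\in[G_0]$.
\item[(ii)] Suppose that $G_0$ has a finite mean. If $G_0(\{a\})>0$ and $G_0$ has a finite variance, every welfare function and every normative inequality index is smooth at almost every $G\in[G_0]$. If either condition fails, some welfare function is asymptotically normal at no $G\in[G_0]$.
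\end{itemize}
\end{theorem}

The second theorem dispenses with the atom, and covers all Lorenz-consistent indices.

\begin{theorem}\label{th3}
Let $G_0$ satisfy (H), and consider one of the following cases.
\begin{itemize}
\item[(i)] $T$ is a poverty index and $\eta\ge Z$.
\item[(ii)] $T$ is a welfare function or a normative inequality index, and $G_0$ has a finite variance.
\item[(iii)] $T$ is a Lorenz-consistent index, $G_0$ is carried by $[0,b]$, and its image under $x\mapsto b-x$ also satisfies (H).
\end{itemize}
Then, for every random law in $[G_0]$ and Lebesgue almost every $t>0$, the functional $T$ is smooth at $G_\xi^t$ with probability one.

The bound $\gamma<2$ is sharp. Let $G_0$ have a finite variance, with $0<G_0(x)\le Cx^2$ for all $x>0$. Then each of (P), (W), (L) is satisfied by a functional that is asymptotically normal at none of the laws $G^t$, $G\in[G_0]$, $0<t<Z$. Bounded support is also necessary in (iii).
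\end{theorem}

The third theorem returns to the variations over two periods. An inequality index is now either Lorenz-consistent or normative.

\begin{theorem}\label{th4}
Let $J$ be a poverty index and $I$ an inequality index. Suppose that both are smooth at $G_1$ and $G_2$, as holds almost everywhere in the settings of Theorems \ref{th2} and \ref{th3}. Let $\psi_{J,i}$ and $\psi_{I,i}$ be their influence functions at $G_i$.
\begin{itemize}
\item[(i)] Up to $G_i$-null sets, $\psi_{I,i}$ is convex, and $\psi_{J,i}$ is nonincreasing and constant on $(Z,\infty)$.
\item[(ii)] Let $H$ be any joint law with marginals $G_1,G_2$. Put $\Psi_J(x,y)=\psi_{J,2}(y)-\psi_{J,1}(x)$, and define $\Psi_I$ likewise. Then
$$
\sqrt n\,(\Delta J_n-\Delta J,\ \Delta I_n-\Delta I)=(\GG_n^H\Psi_J,\ \GG_n^H\Psi_I)+o_{\mathbb P}(1).
$$
\item[(iii)] If $\Delta I\ne0$, then $\sqrt n(R_n-R)\to_d\mathcal N(0,\Gamma)$, where
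$$
\Gamma=\frac{1}{(\Delta I)^2}\int(\Psi_J-R\,\Psi_I)^2\,dH .
$$
The estimator $R_n$ is efficient in the nonparametric model, and resampling households estimates its limit law consistently.
\end{itemize}
\end{theorem}

The last theorem concerns indices of the joint law of $d$ incomes or attributes, such as measures of long-term or multidimensional welfare. We scale each coordinate to $[0,1]$. A functional of laws on $[0,1]^d$ is \emph{Paretian} if $W(F)\ge W(G)$ whenever $F\phi\ge G\phi$ for all continuous nondecreasing $\phi$. It is a \emph{welfare function} if $W(F)\ge W(G)$ whenever $F\phi\ge G\phi$ for all continuous nondecreasing concave $\phi$.

\begin{theorem}\label{th5}
Let $G_0$ be a law on $[0,1]^d$ that charges both the origin and $(0,1]^d$. Suppose that $\int_{\{x_i>0\}}(\log x_i)^4\,dG_0<\infty$ for each $i$.
\begin{itemize}
\item[(i)] If $d\le3$, every welfare function is smooth at almost every $G\in[G_0]$.
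\item[(ii)] Suppose that $G_0$ is not singular with respect to Lebesgue measure. If $d\ge4$, some welfare function is asymptotically normal at no law $G\ge G_0/2$. If $d\ge2$, the same is true of some Paretian functional. Both can be chosen Lipschitz for the Wasserstein distance.
\end{itemize}
\end{theorem}

A sufficiently concentrated random law satisfies $G_\xi\ge G_0/2$ surely. So (ii) does rule out the conclusion of (i).

\subsection{Commentaries and applications}

\subsubsection{Every inequality index is locally Theil-like}
By (R) and Theorem \ref{th4}(i), $I(\Pn)$ differs by $o_{\mathbb P}(n^{-1/2})$ from the statistic (\ref{tlim}) with $h=\psi$ convex, $h_1=1$, $h_2=0$ and $\tau(s)=s+I(G)$. In the same way $J(\Pn)$ is equivalent, up to a constant, to a GPI with $L=1$ and a nondecreasing deprivation function. These approximating indices depend on $G$. For a welfare function, $\psi$ is the local utility function of Machina \cite{Mac}, who obtained it by assuming differentiability. Here it exists almost everywhere because of the axioms.

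\subsubsection{Which distributions are covered}
An atom at the bottom is present when some incomes are zero or when the data are bottom-coded. Theorem \ref{th2} then requires no density. Condition (H) holds for exponential laws and for Pareto laws shifted to the origin. For gamma laws, Theorem \ref{th3} gives the positive conclusion in cases (i) and (ii) exactly when the shape parameter is less than $2$.

For uncoded lognormal incomes the axioms alone do not suffice, but a mild bound on the sensitivity of the index does. Let $w$ be continuous and positive on $(0,\infty)$, with $\int w\sqrt{G_0(1-G_0)}\,dx<\infty$. The distance $\int w(x)|F(x)-G(x)|\,dx$ is then the norm of an admissible Donsker class, by \cite[Theorem 2.1]{BGM} and a change of variable. By Theorem \ref{th1}, every functional that is locally Lipschitz for this distance satisfies (R) almost everywhere. For a lognormal $G_0$ we may take $w(x)=x^r+x^{-r}$ with any $r$.

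\subsubsection{Confidence intervals}
When $\Gamma>0$, the percentile bootstrap interval for $R$ has asymptotically exact level. It only requires evaluating $J$ and $I$ on samples, so no variance formula has to be derived. For independent or overlapping surveys, (R) supplies the asymptotic linearity assumed in \cite{DH}.

The variance in (R) may vanish, since constants satisfy the axioms. For a poverty index or a welfare function in Theorem \ref{th2}, $\psi$ is monotone and centered, and $\psi(a)$ is the derivative of $T((1-s)G+s\delta_a)$ at $s=0$. So the variance is positive exactly when the index reacts, at first order, to the share of the poorest.

\subsubsection{The exceptional set}
This set depends on the index, and no regularity of $G$ can remove it. If $P_1$ is the poverty gap and $G$ is given, the poverty index $P_1+(P_1-P_1(G))_+$ has at $G$ the limit $N+N_+$, with $N$ centered normal. For a specified index at a specified distribution, a direct calculation such as that of \cite{ML} is therefore still needed.

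\section{Proofs of the theorems}\label{sec4}

\noindent\textbf{Proof of Theorem \ref{th1}(a).}
Fix a random law, and let $\Omega\subset\RR^{\mathbb N}$ be the Borel set on which its series converges uniformly. The map $\xi\mapsto G_\xi\in\ell^\infty(\cF)$ is Borel on $\Omega$, being a pointwise limit of continuous maps. Identify $u\in\RR^k$ with $(u,0,0,\dots)$, and put
$$
u\cdot b=\sum_{i\le k} u_ib_i,\qquad \ell_\xi(u)=\big(u\cdot b-G_\xi(u\cdot b)\big)\,G_\xi .
$$
Since the $b_i$ are bounded, $u\mapsto G_{\xi+u}$ is locally Lipschitz on $\RR^k$, and
\begin{equation}\label{taylor}
\|G_{\xi+u}-G_\xi-\ell_\xi(u)\|=O(|u|^2)\qquad(u\to0).
\end{equation}
The norms of $L^2(G_\xi)$ and $L^2(G_0)$ are equivalent. Hence the $\ell_\xi(u)$, as $k$ and $u$ vary, form a dense subspace of $\DD_{G_\xi}$.

Let $E_m$ be the set of $G\in\cP$ satisfying (\ref{calm}). It is closed in $\cP$. Indeed, if $G_j\in E_m$ and $G_j\to G$, then (\ref{calm}) at $G_j$ gives $T(G_j)\to T(G)$, and we can pass to the limit in (\ref{calm}). Moreover $T$ is locally Lipschitz on $E_m$. So $\Omega_m=\{\xi:G_\xi\in E_m\}$ is Borel, and $\theta(\xi)=T(G_\xi)$ is Borel on $\Omega_m$.

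Call $\xi\in\Omega_m$ \emph{$(m,k)$-good} if, for each rational $\eps>0$, there is $v_\eps\in\mathbb Q^k$ such that the set
$$
A_\eps=\big\{u\in\RR^k:\ \xi+u\in\Omega_m,\ |\theta(\xi+u)-\theta(\xi)-v_\eps\cdot u|\le\eps|u|\big\}
$$
has Lebesgue density one at $0$. The good points form a Borel set, by Fubini's theorem.

Fix the coordinates of $\xi$ beyond the $k$th. The corresponding section of $\Omega_m$ is closed in $\RR^k$, and on it $\theta$ is locally the restriction of a Lipschitz function on $\RR^k$. By Rademacher's theorem and Lebesgue's density theorem, almost every point of the section is good. The vector $(\xi_1,\dots,\xi_k)$ has a density and is independent of the other coordinates. Hence, with probability one, $\xi$ is $(m,k)$-good for all $k$ and all $m$ such that $\xi\in\Omega_m$.

Fix such a $\xi\in\Omega_m$, and write $G=G_\xi$ and $\ell=\ell_\xi$. The intersection of two sets of density one has density one, so $|v_\eps-v_{\eps'}|\le\eps+\eps'$. Thus $v_\eps$ tends to some $v^{(k)}\in\RR^k$ as $\eps\to0$.

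Let $F_j\in\cP$ and $t_j\downarrow0$ satisfy $(F_j-G)/t_j\to h$, and let $u\in\RR^k$. Since $A_\eps$ has density one, there are $u_j\to u$ with $t_ju_j\in A_\eps$. The laws $G'_j=G_{\xi+t_ju_j}$ lie in $E_m$, and $\|F_j-G_j'\|/t_j\to\|h-\ell(u)\|$ by (\ref{taylor}). We compare $T(F_j)$ with $T(G_j')$ by calmness \emph{at $G_j'$}, and $T(G'_j)$ with $T(G)$ by the definition of $A_\eps$. Letting $j\to\infty$ and then $\eps\to0$ gives
\begin{equation}\label{key}
\limsup_j\Big|\frac{T(F_j)-T(G)}{t_j}-v^{(k)}\cdot u\Big|\le m\,\|h-\ell(u)\| .
\end{equation}

The choice $F_j=G_{\xi+t_ju}$ shows that $v^{(k)}\cdot u$ is the derivative of $\theta$ in the direction $u$, so it does not depend on $k$. The choice $F_j=G$ gives $|v^{(k)}\cdot u|\le m\|\ell(u)\|$. Therefore $\dot T(\ell(u))=v^{(k)}\cdot u$ defines a continuous linear form, which extends to $\DD_G$. For $h\in\DD_G$, we conclude by letting $\ell(u)\to h$ in (\ref{key}). \qed

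\bigskip

\noindent\textbf{Proof of Theorem \ref{th1}(b).}
By (a), it suffices to prove that $T$ is calm at $G_\xi$ with probability one. For a signed measure $\nu$ of total mass zero that integrates $\bar f$, put $\pi(\nu)=\inf_{\phi\in\Phi}\nu\phi$. This map is $1$-Lipschitz. For $u\in\mathbb Q^k$, consider the Borel set
$$
U_u=\{\xi\in\Omega:\pi(\ell_\xi(u))>0\}.
$$
The measure $gG_0$ of (\ref{unit}) lies in $\DD_{G_\xi}$ for every $\xi$, and $\pi(gG_0)>0$. So the countably many sets $U_u$ cover $\Omega$.

The set $U_u$ meets each line $\{\xi+su:s\in\RR\}$ in an open set. There,
$$\frac{d}{ds}G_{\xi+su}\phi=\ell_{\xi+su}(u)\phi>0\qquad\text{for all }\phi\in\Phi .$$
Hence $s\mapsto T(G_{\xi+su})$ is nondecreasing on each component of this open set, and has a finite derivative almost everywhere on it.

Let $\xi\in U_u$ be a point where this derivative exists and is finite. By (\ref{taylor}) there is $c>0$ such that, for small $s>0$,
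$$
\pi(G_{\xi+su}-G_\xi)\ge cs,\qquad \pi(G_\xi-G_{\xi-su})\ge cs .
$$
If $F\in\cP$ and $\|F-G_\xi\|=cs$, it follows that $G_{\xi-su}\phi\le F\phi\le G_{\xi+su}\phi$ for all $\phi\in\Phi$. Then
$$
T(G_{\xi-su})\le T(F)\le T(G_{\xi+su}),
$$
and both bounds are $T(G_\xi)+O(s)$. So $T$ is calm at $G_\xi$.

The Borel set $U_u\setminus\bigcup_m\Omega_m$ is thus null on every line of direction $u$. By Fubini's theorem it has probability zero. \qed

\bigskip

The two remaining parts use a comparison of empirical processes.

\begin{lemma}\label{lem1}
Let $G\le MG'$ be two laws, with $M$ an integer. Let $\mathcal H$ be a countable class with a $G'$-integrable envelope. Then
$$\EE\|\GG_n^G\|_{\mathcal H}\le4\sqrt M\,\EE\|\GG_{Mn}^{G'}\|_{\mathcal H}.$$
\end{lemma}

\begin{proof}
Write $G'$ as a mixture giving weight $1/M$ to $G$, and draw $Mn$ points together with their mixture labels. At least $n$ of them carry the label $G$ with probability at least $1/2$, because an integer mean of a binomial law is a median. On that event, replace the first $n$ such points by fresh draws from $G$. The new sample is again a sample from $G'$.

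On that event, and given the labels, the two sums of Dirac masses differ by $\sqrt n(\GG_n^G-\tilde\GG_n^G)$, where the two processes are independent copies. Hence
$$
\tfrac12\sqrt n\,\EE\|\GG_n^G-\tilde\GG_n^G\|_{\mathcal H}\le2\sqrt{Mn}\,\EE\|\GG^{G'}_{Mn}\|_{\mathcal H}.
$$
Jensen's inequality finishes the proof.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{th1}(c).}
Let $\cF_\delta=\{f-f':f,f'\in\cF,\ G_0(f-f')^2<\delta^2\}$. By \cite[Corollary 2.3.12]{VW}, $\cF$ is totally bounded in $L^2(G_0)$ and
$$\lim_{\delta\to0}\limsup_n\EE\|\GG_n^{G_0}\|_{\cF_\delta}=0 .$$
Lemma \ref{lem1} transfers this equicontinuity to each $G\in[G_0]$. So $\cF$ is $G$-Donsker, and so is $\cF\cup\{\psi\}$.

The limit process has the Karhunen--Lo\`eve expansion $\GG=\sum_j\zeta_j\,e_jG$, which converges almost surely in $\ell^\infty(\cF\cup\{\psi\})$; see \cite[Section 2.6]{GN}. Here $(e_j)$ is an orthonormal basis of $L^2_0(G)$ and the $\zeta_j$ are independent standard normal variables. Hence the restriction of $\GG$ to $\cF$ lies in $\DD_G$, and
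$$\dot T(\GG)=\sum_j\zeta_j\,G(e_j\psi)=\GG\psi .$$
By the extended continuous mapping theorem \cite[Theorem 1.11.1]{VW}, the variable $\sqrt n(T(\Pn)-T(G))-\GG_n\psi$ converges in law to $\dot T(\GG)-\GG\psi=0$. \qed

\bigskip

\noindent\textbf{Proof of Theorem \ref{th1}(d).}
The direct implication follows from (a) and (c). For the converse, take increasing finite partitions that generate the Borel sets of $S$, each obtained from the previous one by splitting one cell. Let $b_k$ be the indicator of one of the two cells created at step $k$. Let $V_k\subset\ell^\infty(\cF)$ be the finite-dimensional space of the measures $gG_0$, with $g$ constant on the cells of the $k$th partition. Let $q_k$ denote the distance to $V_k$.

Since $V_k$ is weak$^*$ closed, $q_k(\nu)$ is the supremum of $\langle\nu,\alpha\rangle$ over the $\alpha$ in the unit ball of $\ell^1(\cF)$ that annihilate $V_k$. So $q_k$ is a seminorm of the form $\|\cdot\|_{\mathcal H}$, with $\mathcal H$ countable and of envelope $\bar f$. We claim that
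\begin{equation}\label{flat}
\lim_k\limsup_n\EE\, q_k(\GG_n^{G_0})=0 .
\end{equation}

Suppose not. As $q_k$ decreases with $k$, there are $\eps>0$ and $n_1<n_2<\cdots$ with $\EE\, q_k(\GG^{G_0}_{n_k})\ge\eps$ for all $k$. Let $\xi_k$ be uniform on $[-c_k,c_k]$, where $c_k=2^{-k-2}/n_k$, and let $\cS$ be the set of possible values of $G_\xi$. Truncating the series after $k$ terms gives an element of $V_k$. Hence, for a constant $C$,
$$
G\ge G_0/2\quad\text{and}\quad q_k(G)\le C/n_k\qquad\text{for all } G\in\cS\text{ and all } k .
$$

The functional $T(F)=\inf_{G\in\cS}\|F-G\|$ is Lipschitz. By hypothesis it is asymptotically normal at some $G\in\cS$. Since $T\ge0=T(G)$, the limit is degenerate, so $\sqrt n\,T(\Pn)\to0$ in probability under $G$. The Efron--Stein inequality bounds the variance of $\sqrt n\,T(\Pn)$ by $2G\bar f^2$, so the convergence also holds in mean. Now
$$q_k(\Pn-G)\le T(\Pn)+2C/n_k .$$
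Taking $n=2n_k$ gives $\EE\, q_k(\GG^G_{2n_k})\to0$. Since $G_0\le2G$, Lemma \ref{lem1} gives $\EE\, q_k(\GG^{G_0}_{n_k})\to0$. This contradiction proves (\ref{flat}).

We finish by the flat concentration argument of de Acosta \cite{dA}. Given $\eps>0$, (\ref{flat}) provides $k$ such that, for large $n$, with probability at least $1-\eps$, the process $\GG_n^{G_0}$ is within $\eps$ of some $v_n\in V_k$. There are finitely many $f_i\in\cF$ with $\|v\|\le2\max_i|vf_i|$ on $V_k$. Hence $\|v_n\|\le2\max_i|\GG^{G_0}_nf_i|+2\eps$, which is bounded in probability.

So $\GG_n^{G_0}$ is within $\eps$ of a fixed compact set with probability at least $1-2\eps$. This gives asymptotic tightness \cite[Theorem 1.5.6]{VW}. The finite-dimensional laws converge, so $\cF$ is $G_0$-Donsker. \qed

\bigskip

\noindent\textbf{Proof of Theorem \ref{th2}, positive parts.}
By translation we may take $a=0$. For $\gamma\in[1,2)$, and with $z$ ranging over the positive rationals, put
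\begin{equation}\label{classes}
\cF_1=\big\{(z\wedge1)^{1-\gamma}\,\mathbb I_{[0,z]}\big\},\qquad \cF_2=\cF_1\cup\{x\mapsto x\wedge z\}.
\end{equation}
These are finite unions of VC-subgraph classes, with envelopes $(x\wedge1)^{1-\gamma}$ and $(x\wedge1)^{1-\gamma}+x$. Letting $z$ range over all positive reals does not change the norms.

In this proof we take $\gamma=1$. The atom allows us to write $G_0-\delta_0=gG_0$ with $g$ bounded and centered.

For (i), use $\cF_1$ and $\Phi=\{\mathbb I_{(z,\infty)}:0\le z\le Z\}$. Then $G_0(g\phi)\ge1-G_0(Z)>0$ for $\phi\in\Phi$, and Theorem \ref{th1}(b) applies to $-J$.

For (ii), use $\cF_2$ and $\Phi=\{(x\wedge z)/(1\wedge z):z>0\}$. We have
$$\Big|\int(x\wedge z)\,d(F-F')\Big|=\Big|\int_0^z\big(F(x)-F'(x)\big)dx\Big|\le(1\wedge z)\|F-F'\| .$$
Also $G_0(g\phi)\ge\int(x\wedge1)\,dG_0>0$ for $\phi\in\Phi$. So Theorem \ref{th1}(b) applies to $W$. The mean is linear and $1$-Lipschitz for this norm, so the chain rule covers normative indices. \qed

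\bigskip

\noindent\textbf{Proof of Theorem \ref{th3}, positive part.}
Use the classes (\ref{classes}) with the $\gamma$ of (H). Take $\cF_1$ in case (i) and $\cF_2$ in case (ii). In case (iii), take the union of $\cF_2$ and of the corresponding class for $b-x$. Let $S$ be the part of $[0,\infty)$, or of $[0,b]$, where the envelope is finite. These classes are admissible and Donsker.

Normative indices again follow by the chain rule. So let $T$ be $-J$, $W$ or $-I$, with $I$ Lorenz-consistent, and put $T_t(F)=T(F^t)$. This is nondecreasing in $t$. Fix $G\in[G_0]$ and $t_0>0$, and note that $G$ satisfies (H) with another constant $c$. We claim that, for some $C$,
\begin{equation}\label{sand}
T_{t-C\delta}(G)\le T_t(F)\le T_{t+C\delta}(G),\qquad\delta=\|F-G\|,
\end{equation}
whenever $\delta$ and $|t-t_0|$ are small.

\emph{Case (i).} We have $|F(x)-G(x)|\le\delta x^{\gamma-1}$ for $x\ge0$. For $0\le x\le Z-t$ and $0<s<t$, condition (H) gives
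$$
G(x+s)-G(x)\ge csx^{\gamma-1},\qquad G(x)-G(x-s)\ge\tfrac12csx^{\gamma-1}\quad\text{if }x\ge s .
$$
If $x<s$, then $G(x-s)=0$. With $s=2\delta/c$, we get $G(x-s)\le F(x)\le G(x+s)$ for all $x\le Z-t$. Now (P) gives (\ref{sand}).

\emph{Case (ii).} Put $D_F(z)=\int_{-\infty}^zF(x)\,dx=z-\int(x\wedge z)\,dF$. For $z\ge0$ we have
$$|D_F(z)-D_G(z)|\le\delta(z\wedge1)^\gamma,\qquad G(z)\ge c'(z\wedge1)^\gamma ,$$
with $c'>0$. Moreover $D_G(z+s)-D_G(z)\ge sG(z)$, and for $z\ge s$,
$$
D_G(z)-D_G(z-s)\ge\tfrac s2\,G(z/2)\ge\tfrac s8\,c'(z\wedge1)^\gamma .
$$
Both $D_F$ and $D_G$ vanish on $(-\infty,0]$. With $s=8\delta/c'$, it follows that
\begin{equation}\label{ssd}
D_G(z-s)\le D_F(z)\le D_G(z+s)\qquad\text{for all real } z .
\end{equation}
Now (W) gives (\ref{sand}).

\emph{Case (iii).} In terms of quantiles, (\ref{ssd}) reads $|\int_0^p(Q_F-Q_G)|\le sp$. The same argument for $b-x$ gives $|\int_p^1(Q_F-Q_G)|\le s(1-p)$, after enlarging $s$ by a constant factor. In particular $|\mu_F-\mu_G|\le s$. Put
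$$\Lambda_F(p)=\int_0^p(\mu_F-Q_F)=\int_p^1(Q_F-\mu_F).$$
The function $\Lambda_G$ is concave, vanishes at $0$ and $1$, and is positive at $1/2$. Therefore
$$
|\Lambda_F(p)-\Lambda_G(p)|\le2s\min(p,1-p)\le\frac{s}{\Lambda_G(1/2)}\,\Lambda_G(p).
$$
The Lorenz curve of $F^t$ is $p-\Lambda_F(p)/(\mu_F+t)$. We have shown that $\Lambda_F/(\mu_F+t)$ is within a factor $1+O(\delta)$ of $\Lambda_G/(\mu_G+t)$, uniformly in $p$. It thus lies between $\Lambda_G/(\mu_G+t+C\delta)$ and $\Lambda_G/(\mu_G+t-C\delta)$ for some $C$. Now (L) gives (\ref{sand}).

\emph{Conclusion.} The monotone function $t\mapsto T_t(G)$ has a finite derivative at almost every $t_0$. At such a point, (\ref{sand}) shows that $(t,F)\mapsto T_t(F)$ is calm at $(t_0,G)$ for the distance $|t-t'|+\|F-F'\|$.

The points of calmness form a countable union of closed sets, by the argument used for $E_m$. So Fubini's theorem applies to $(t,\xi)$. For almost every $t$, the functional $T_t$ is calm at $G_\xi$ with probability one. By Theorem \ref{th1}(a), it is differentiable there with probability one. Translating the class by $t$, this means that $T$ is smooth at $G_\xi^t$. \qed

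\bigskip

\noindent\textbf{Proof of Theorem \ref{th4}.}
(i) Let $T$ be $J$, $W$ or $I$, smooth at $G$. Let $\mathcal C$ be the cone of $G$-integrable functions on $[0,\infty)$ that are, respectively, nonincreasing and constant on $(Z,\infty)$, nondecreasing and concave, or convex.

Suppose that $\psi$ is not in the $L^1(G)$-closure of $\mathcal C$. By the Hahn--Banach theorem there is a bounded $g$ with
$$G(g\psi)<0\le G(g\phi)\qquad\text{for all }\phi\in\mathcal C .$$
The cone contains the constants, so $Gg=0$, and $F_s=(1+sg)G$ is a law for small $s>0$.

We have $F_s\phi\ge G\phi$ on $\mathcal C$, so the axioms give $T(F_s)\ge T(G)$. For $T=I$, this is because $F_s$ is a mean-preserving spread of $G$, which lowers the Lorenz curve and every welfare function. Differentiating at $s=0$ gives $G(g\psi)\ge0$, a contradiction. Hence $\psi$ is a $G$-almost everywhere limit of elements of $\mathcal C$, and it inherits their shape.

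(ii) Apply (R) to each marginal sample and subtract. The joint law plays no role in (R).

(iii) Put $\Psi=(\Psi_J-R\Psi_I)/\Delta I$. Part (ii) and the ordinary delta method give $\sqrt n(R_n-R)=\GG_n^H\Psi+o_{\mathbb P}(1)$, whence the limit law.

For $g$ bounded with $Hg=0$, the marginals of $(1+sg)H$ are $(1+sg_i)G_i$, where $g_i=\EE(g\mid X^i)$. The derivative of $R$ along this path is therefore $H(g\Psi)$. So $\Psi$ is the efficient influence function, and $R_n$ is efficient by \cite[Lemma 25.23]{vdV}.

Finally, regard the four classes for which $J$ and $I$ are differentiable at $G_1$ and $G_2$ as classes of functions of $(x,y)$. Their union is $H$-Donsker. By the chain rule, $R$ is Hadamard differentiable for its norm, tangentially to a closed subspace that carries the Gaussian limit. The bootstrap is then consistent by \cite[Theorems 23.7 and 23.9]{vdV}. \qed

\bigskip

\noindent\textbf{Proof of Theorem \ref{th5}(i).}
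Let $\Phi$ be the class of continuous nondecreasing concave functions on $[0,1]^d$ with $\phi(0)=0$ and $\phi(1,\dots,1)=1$. Let $\cF$ be a countable subset that is dense for the uniform norm. It is admissible, since every $C^2$ function is a linear combination of constants and elements of $\Phi$.

Each $\phi\in\Phi$ satisfies $\phi(x)\ge\min_ix_i$. So (\ref{unit}) holds with $gG_0=G_0-\delta_0$. By Theorem \ref{th1}(b), it remains to show that $\cF$ is $G_0$-Donsker.

Partition $[0,1]$ into $\{0\}$ and the intervals $(2^{-j-1},2^{-j}]$, $j\ge0$. Partition the cube into the corresponding boxes $B$, and let $j(B)$ be the sum of the indices $j$ of the nondegenerate sides of $B$.

By concavity, the slope of $\phi\in\Phi$ in the $i$th coordinate is at most $1/x_i$. After rescaling $B$ to a unit cube of dimension at most $d$, the restrictions of the $\phi$ are thus concave, bounded by $1$ and $\sqrt d$-Lipschitz. By Bronshtein's theorem \cite{Br}, \cite[Corollary 2.7.10]{VW}, their $\eps$-entropy for the uniform norm is at most $K\eps^{-d/2}$ for $\eps\le1$, with $K$ independent of $B$.

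For $d\le3$ the entropy integral converges. So $\cF\,\mathbb I_B$ is Donsker, and the bracketing maximal inequality \cite[Theorem 2.14.2]{VW} gives
$$\sup_n\EE\|\GG_n^{G_0}\|_{\cF\,\mathbb I_B}\le K'\,G_0(B)^{1/2}.$$
By the Cauchy--Schwarz inequality and the logarithmic moment condition,
$$
\Big(\sum_BG_0(B)^{1/2}\Big)^2\le\sum_BG_0(B)\big(1+j(B)\big)^4\ \sum_B\big(1+j(B)\big)^{-4}<\infty .
$$
Hence $\GG_n^{G_0}$ is approximated in mean, uniformly in $n$, by finite sums of asymptotically tight processes. So it is asymptotically tight, and $\cF$ is Donsker. \qed

\section{Appendix: the counterexamples}\label{sec5}

We use the following observation twice.

\begin{lemma}\label{lem2}
If $A_n\le B_n$ and both sequences converge in law to centered normal laws, then $B_n-A_n\to0$ in probability.
\end{lemma}

\begin{proof}
The pairs $(A_n,B_n)$ are tight. Any limit $(A,B)$ along a subsequence satisfies $A\le B$ and $\EE A=\EE B$, so $A=B$.
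\end{proof}

\noindent\textbf{Necessity in Theorem \ref{th2}.}
Suppose that $G_0(\{a\})=0$. In case (ii), fix any $Z>a$. Choose $\eps_k\in(0,Z-a)$ with $G_0(a+\eps_k)\le32^{-k}$, and let $\phi_k(x)=(a+\eps_k-x)_+$. Then $G_0\phi_k>0$, because $a$ is in the support. Put
$$
J(F)=\sum_{k\ge1}2^{-k}\min\Big(1,\ \frac{k\,F\phi_k}{G_0\phi_k}\Big).
$$
This is a bounded and weakly continuous poverty index, and $-J$ is a welfare function.

Let $G\in[G_0]$. All but finitely many of the minima equal $1$ at $G$, so sampling can only lower them. The finitely many other terms fluctuate by $O_{\mathbb P}(n^{-1/2})$. For $n=16^k$, we have $\Pn\phi_k=0$ with probability tending to one. On this event,
$$\sqrt n\,\big(J(\Pn)-J(G)\big)\le-2^k+O_{\mathbb P}(1).$$
So the sequence is not even tight.

If $G_0$ has infinite variance, so does each $G\in[G_0]$. The mean is then a welfare function that is asymptotically normal at no such $G$, by the converse of the central limit theorem. \qed

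\bigskip

\noindent\textbf{Sharpness in Theorem \ref{th3}.}
Let $m(F)$ be the lowest point of the support of $F$. Then $(Z-m)_+$ satisfies (P) and $m$ satisfies (W). Also $-m/\mu$ satisfies (L), since $m/\mu$ is the slope of the Lorenz curve at $0$.

Under $G^t$, the variable $\sqrt n(m(\Pn)-t)$ is nonnegative. It exceeds $1$ with probability at least $(1-C'/n)^n$, which is bounded away from zero for large $n$. This excludes asymptotic normality for the first two functionals. For the third, compare $-m(\Pn)/\mu_{\Pn}$ with the asymptotically normal statistic $-t/\mu_{\Pn}$, and apply Lemma \ref{lem2}.

Finally, let $I(F)=1$ if $F$ has unbounded support and $I(F)=0$ otherwise. This index satisfies (L), since it records whether the slope of the Lorenz curve at $1$ is infinite. It vanishes on every sample, so it is not consistent at any law with unbounded support. \qed

\bigskip

\noindent\textbf{Proof of Theorem \ref{th5}(ii).}
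As in the classical lower bounds for empirical processes \cite{Du}, we use the distance to the sample. Let $r\in\{1,2\}$. Let $\Phi_1$ be the class of nondecreasing $2\sqrt d$-Lipschitz functions on the cube, and let $\Phi_2$ be its concave members. Put $\phi_0(x)=\sum_ix_i$ if $r=1$, and $\phi_0(x)=\sum_i(2x_i-x_i^2)$ if $r=2$. Define
$$
T(F)=\sup_{F'\ge G_0/2}\ \inf_{\phi\in\Phi_r}\big\{F'\phi_0+F\phi-F'\phi\big\},
$$
where $F'$ ranges over laws on the cube. This functional is Lipschitz for the Wasserstein distance. It is Paretian if $r=1$, and it is a welfare function if $r=2$.

The choice $\phi=\phi_0$ gives $T(F)\le F\phi_0$. The choice $F'=G$ then gives $T(G)=G\phi_0$ for every law $G\ge G_0/2$.

Let $\rho_n(x)=\min_{j\le n}|x-X_j|$. The function $\phi_0+\rho_n^r$ belongs to $\Phi_r$. For $r=1$, this is because $\rho_n$ is $1$-Lipschitz. For $r=2$, the function is the minimum of the tangent planes of $\phi_0$ at the sample points. As $\Pn\rho_n^r=0$, we obtain
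$$
T(\Pn)\le\Pn\phi_0-\tfrac12\,G_0\rho_n^r .
$$

The law $G_0$ dominates a positive multiple of Lebesgue measure on some set of positive volume. For small $c$, the $n$ balls of radius $cn^{-1/d}$ around the sample points cover at most half of that set. Hence $G_0\rho_n^r\ge2c'n^{-r/d}$ for some $c'>0$, and
$$
\sqrt n\,\big(T(\Pn)-T(G)\big)\le\GG_n\phi_0-c'\,n^{1/2-r/d}.
$$
For $d\ge2r$, Lemma \ref{lem2} shows that $T$ is not asymptotically normal at $G$. \qed

\end{document}
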